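# Testing Jumps under Arbitrary Volatility: False Discovery Rate Control from Highs and Lows, and Its Sharp Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which periods contain a price jump when nothing is assumed about volatility. The price is the sum of a continuous local martingale, a jump part, and a drift and noise term with a known bound. We observe its open, high, low and close in each of $n$ intervals. A given number $\kappa\in[0,1]$ bounds the conditional probability of a jump in the current interval, unless that jump is already certain; $\kappa=1$ is no restriction. We give a procedure that controls the false discovery rate (FDR) in finite samples, for any number of days and any sampling frequency.

We then determine when such a guarantee is compatible with finding almost all jumps. Suppose that about $s=o(n)$ predetermined intervals each carry one jump, of at least $a$ times a known bound on the interval's volatility, and let $t=\sqrt{2\log(n/s)}$. Outside a window of bounded width around $a=t$, the worst-case FDR and the fraction of missed jumps can both vanish if and only if
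$$s^{1-\kappa}\log(a/t)\to\infty .$$
Thus, for $\kappa<1$ and more than a suitable power of $\log n$ jumps, the Brownian threshold $t$ is attained up to that window. For $\kappa=1$, or for boundedly many jumps, $a/t$ must diverge.

**KEYWORDS:** False discovery rate, Jump test, High and low prices, Volatility bursts, Detection boundary.

**JEL Codes:** C12, C14, C58.

## 1 Introduction

Nonparametric jump tests (Barndorff-Nielsen and Shephard, 2006; Lee and Mykland, 2008; Aït-Sahalia and Jacod, 2009) are usually run on many periods in order to date the jumps. The hypotheses are then
$$H_i^0:\ \text{period } i \text{ is free of jumps},\qquad i=1,\dots,m,$$
and each period is divided into $M$ intervals. Yen (2013) proposed to control the FDR of this family by applying the procedure of Benjamini and Hochberg (1995) to bipower variation statistics. The guarantee there is asymptotic in $M$, and it needs independence or positive dependence conditions on the statistics. That paper also points out that $m$ is often much larger than $M$; its application has $m=1247$ and $M=77$.

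Later work has shown that false detections matter. Bajgrowicz, Scaillet and Treccani (2016) attribute many reported jumps to multiplicity. Christensen, Oomen and Podolskij (2014) attribute many others to short bursts of volatility. Recent tests, such as that of Ma and Feng (2026), are still calibrated asymptotically under regularity conditions on volatility. Some such condition is unavoidable with sampled returns, since a burst inside one interval can reproduce the return of a jump (see Monroe, 1978, for a general embedding).

In this paper we remove all conditions on volatility, and use instead the high and the low of each interval. We answer two questions.

First, can the jump periods be listed with a finite-sample guarantee? A difficulty is that the set of true hypotheses is random and may react to the price path. A continuous move that reverses is evidence of a burst, but a jump triggered by the reversal can erase that evidence. We measure this feedback by a number $\kappa$. Theorem 1 controls the false discovery proportion for all $m$, $M$ and $\kappa$, given a bound on drift and noise.

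Second, how much power must be given up? Theorem 2, our main result, gives the exact answer for sparse jumps, outside a bounded window around the Brownian threshold. The criterion is $s^{1-\kappa}\log(a/t)\to\infty$, and its necessity holds for all procedures based on the same data.

Several ingredients come from earlier work. Highs and lows have been used for asymptotic inference on jumps and related price patterns by Klößner (2011) and Li, Nolte, Nolte and Yu (2025). The restrictions that optional stopping places on the extremes and the final value of a martingale were studied by Rogers (1993), Brown, Hobson and Rogers (2001) and Duembgen and Rogers (2014). Bounding false discoveries by a count of control events follows Barber and Candès (2015). Making the bound simultaneous with a supermartingale follows Katsevich and Ramdas (2020) and Fischer and Ramdas (2024). The threshold $\sqrt{2\log(n/s)}$ is known from the Gaussian sequence model (Arias-Castro and Chen, 2017; Abraham, Castillo and Roquain, 2024). To our knowledge, the two theorems, the ruin inequality with exponent $1/(1-\kappa)$ behind them, and the construction that matches it are new.

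Section 2 sets up the model and the procedure. Section 3 states and discusses the results, and Section 4 concludes. All proofs are in Section 5.

## 2 The Methodology

### 2.1 The price model and the FDR

Let $n=mM$. We choose the time unit so that the $k$th interval, called bar $k$, is $[k-1,k]$. Let $X$ be the observed price or log price. Let $v_k>0$ be any observed scale that is known at time $k-1$, for example a volatility forecast. For $u\in[0,1]$ put $X_k(u)=(X(k-1+u)-X(k-1))/v_k$. The data for bar $k$ are $v_k$ and the *candle*
$$h_k=\sup_u X_k(u),\qquad l_k=-\inf_u X_k(u),\qquad x_k=X_k(1).$$

We work on a filtration $(\mathcal F_u)$ satisfying the usual conditions. The constants $\eta\ge0$ and $\kappa\in[0,1]$ are given.

**Condition 1** *$X=Y+J+U$, where the three processes are adapted and càdlàg, $Y$ is a continuous local martingale, and $|U(u)-U(k-1)|\le\eta v_k$ for $u\in[k-1,k]$.*

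The term $U$ collects drift and microstructure noise. The volatility of $Y$ is unrestricted: it may be rough, jump, explode over short spans, or depend on the price in any adapted way. Bar $k$ is *null* if $J$ is constant on it. The hypothesis $H_i^0$ is true if all bars of period $i$ are null.

**Condition 2** *For each $k$, the right-continuous martingale $u\mapsto\Pr(\text{bar }k\text{ is not null}\mid\mathcal F_u)$, $u\in[k-1,k]$, takes its values in $[0,\kappa]\cup\{1\}$.*

We may take $\kappa=0$ if the non-null bars are known in advance. This covers jumps independent of the rest of the model, since they can be put into $\mathcal F_0$. If $J$ is a finite sum of jumps with intensity at most $\bar\lambda<1$ per bar, we may take $\kappa=\bar\lambda$. For $\kappa=1$ the condition is empty.

Let $\mathcal M(\kappa)$ be the class of models satisfying both conditions. For $\kappa<1$ we write
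$$\alpha=\frac1{1-\kappa},\qquad\theta=\alpha-1 .$$
If $R$ hypotheses are rejected and $V$ of them are true, then $\mathrm{FDP}=V/\max(R,1)$ and $\mathrm{FDR}=\mathbb E(\mathrm{FDP})$.

### 2.2 The high-low procedure

Fix two levels $0<c<d$. We call bar $k$

- *large* if $h_k+l_k\ge c-2\eta$;
- *clean* if $h_k+l_k\ge d+2\eta$, $\ \min(h_k,l_k)<c/4-\eta$ and $|x_k|\ge d/2+\eta$;
- *stray* if it is large but not clean.

A jump tends to produce a clean bar. A continuous martingale can also produce clean bars, but only at the risk of producing stray ones. Put
$$\rho=\frac{2(d-c)}{2d+c}.$$
If $\kappa<1$, let $\beta=\rho^\alpha/(1-\rho^\alpha)$ and let $F$ be the number of stray bars. If $\kappa=1$, let $\beta=1/(1-\rho)$ and let $F$ be the number of large bars.

Before seeing the data, choose a countable set of triples $g=(c,d,\lambda)$ with $\lambda\in(0,1)$, and weights $w_g>0$ with $\sum_g w_g\le1$. Given $\gamma,\delta\in(0,1)$, the procedure has two steps.

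1. For each $g$, form the list $\mathcal R_g$ of periods that contain a clean bar, and compute
$$\bar V_g=\frac{\log\{1/(\delta w_g)\}+F_g\log\{1/(1-\lambda)\}}{\log(1+\lambda\beta_g)}.\tag{1}$$
2. Among the lists with $\bar V_g\le\gamma|\mathcal R_g|$, reject the longest, breaking ties in a fixed order. If there is no such list, reject nothing.

## 3 Controlling FDR under arbitrary volatility

### 3.1 Main results

**Theorem 1** *Suppose Conditions 1 and 2 hold. With probability at least $1-\delta$, simultaneously for all $g$, the number of clean null bars is at most $\bar V_g$. Consequently, for all $m\ge1$ and $M\ge1$,*
$$\Pr(\mathrm{FDP}>\gamma)\le\delta\qquad\text{and}\qquad\mathrm{FDR}\le\gamma+\delta .$$

To study power, we treat each bar as its own period. Let $\mathcal A(s,a)$ be the class of models satisfying Condition 1 in which

1. it is known at time $k-1$ whether bar $k$ is null, and the number $S$ of non-null bars lies in $[s/2,2s]$;
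2. in each non-null bar $J$ moves exactly once, by at least $av_k$ in absolute value;
3. the quadratic variation of $Y$ over bar $k$ is at most $v_k^2$.

Then $\mathcal A(s,a)\subset\mathcal M(\kappa)$ for every $\kappa$. Let FNR be the expected fraction of non-null bars that are not rejected.

A *rule* is any function, possibly randomized, of the candles and scales; it may depend on $s$ and $a$. A sequence of rules is *valid* if $\sup_{\mathcal M(\kappa)}\mathrm{FDR}\to0$, and *consistent* if $\sup_{\mathcal A(s,a)}\mathrm{FNR}\to0$.

**Theorem 2** *Fix $\kappa\in[0,1]$, $\eta\ge0$ and $\varepsilon>0$. Let $s=s_n\ge1$ with $s/n\to0$, and let $t=\sqrt{2\log(n/s)}$. Suppose that for each $n$ the number $a=a_n>0$ satisfies either $a\le t-\varepsilon$ or $a\ge t+8\eta+\varepsilon$. Then a valid and consistent sequence of rules exists if and only if*
$$s^{1-\kappa}\log(a/t)\to+\infty .\tag{2}$$
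*When (2) holds, the high-low procedure with one suitable triple and suitable $\gamma_n=\delta_n\to0$ is valid and consistent. When $a\le t-\varepsilon$, no rule has both FDR and FNR tending to zero even in a model with a standard Brownian motion and independent jumps.*

The triple in Theorem 2 depends on $s$ and $a$. One fixed choice does almost as well. The *default grid* consists of $c\in\{1,2,\dots\}$, $d=c(1+2^j)$ with $j\in\mathbb Z$, and $\lambda=1/2$, with weights
$$w_g=\frac{1}{6\,\big(1+\big|c-\lfloor\sqrt{2\log n}\rfloor\big|\big)^2(1+|j|)^2}.$$
These sum to less than one, since $(\pi^2/3-1)^2<6$.

**Proposition 1** *In the setting of Theorem 2, suppose that $a\ge t+8\eta+3$ and that (2) holds with $s$ replaced by $s/\log\log(s+15)$, keeping $t$ unchanged. Then, for fixed $\gamma$ and $\delta$, the procedure with the default grid satisfies $\limsup_n\sup_{\mathcal A(s,a)}\mathrm{FNR}\le\gamma+\delta$.*

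### 3.2 Discussions on the results

Criterion (2) contains three regimes. We describe them for $\eta=0$ and $a\ge t+\varepsilon$.

- **Many jumps.** If $s^{1-\kappa}/t\to\infty$, then $a=t+\varepsilon$ is enough, while $a=t-\varepsilon$ is not enough even with known constant volatility. Protection against every volatility process therefore does not move the threshold. For $\kappa<1$, this regime only requires $s$ to outgrow $(\log n)^{1/(2(1-\kappa))}$.
- **Fewer jumps.** If $s^{1-\kappa}\to\infty$ more slowly, the jumps must exceed the threshold by a margin. The exact requirement is $a-t\gg t/s^{1-\kappa}$.
- **Boundedly many jumps, or unrestricted feedback.** If $s$ is bounded or $\kappa=1$, the exact requirement is $a/t\to\infty$. For $\kappa=1$, having more jumps does not relax it.

The exponent has a simple explanation. Ordinary fluctuations supply about $s$ bars of size $t$. A burst can carry such a bar on to size $a$, but a fraction of order $(a-t)/a$ of these attempts fall back. Jumps that arrive during the fall can hide most of the failures. Under Condition 2, a fraction of order $((a-t)/a)^{1/(1-\kappa)}$ must remain visible, and Section 5.5 shows that no larger fraction is forced. Genuine jumps can be certified exactly when an imitation would have left many visible failures.

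We next return to the case of large $m$ and small $M$. Theorem 1 needs no relation between the two. For power, suppose that daily volatility is bounded by $\bar\sigma$ and jumps are at least $j_0$, within the class $\mathcal A(s,a)$. With $v_k=\bar\sigma/\sqrt M$ we have $a=j_0\sqrt M/\bar\sigma$ and $t^2\le2\log(mM)$. Hence (2) holds for every $\kappa$ as soon as $M\to\infty$ and $\log m=o(M)$.

The results have limits. A poor choice of $v_k$ cannot invalidate Theorem 1 provided that $\eta v_k$ still bounds the drift and noise, but it can destroy power. A drift burst that exceeds this bound is part of $J$ and counts as a jump. The constants in (1) are not optimized, and we report no simulations. We do not settle the window $t-\varepsilon<a<t+8\eta+\varepsilon$, or whether the iterated logarithm in Proposition 1 is needed.

## 4 Conclusion

Given highs and lows and a bound on drift and noise, jump periods can be listed with finite-sample FDR control under arbitrary volatility. For sparse jumps, and outside a bounded window, the price of this guarantee is described exactly by $s^{1-\kappa}\log(a/t)$. It depends on how many jumps there are and on how strongly their arrival can react to the price. When jumps are not too rare and this reaction is limited, the threshold is the same as in the Brownian model, up to that window.

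## 5 Proofs of the theoretical results

Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail, and recall that $2\bar\Phi(y)\le e^{-y^2/2}$ for $y\ge0$.

### 5.1 Two lemmas

Fix a bar $k$ and measure time from its start. Let $Y_k(u)=(Y(k-1+u)-Y(k-1))/v_k$, which is a continuous local martingale on $[0,1]$. Let $N$ be the indicator that the bar is null.

**Lemma 1** *Let $\sigma\le1$ be a stopping time, $A\in\mathcal F_\sigma$, and $0<z<D$. For $u\ge\sigma$ let $Z(u)=z\pm(Y_k(u)-Y_k(\sigma))$, stopped when it hits $0$ or $D$. Then $\Pr(A,Z(1)>0)\ge(z/D)\Pr(A)$. If Condition 2 holds with $\kappa<1$, then also*
$$\Pr(A,\ N=1,\ Z(1)>0)\ge(z/D)^{\alpha}\,\Pr(A,\ N=1).$$

**Proof.** The process $Z$ is a bounded martingale. The first claim follows from $z\Pr(A)=\mathbb E(Z(1);A)\le D\Pr(A,Z(1)>0)$.

For the second claim, let $N(u)=\mathbb E(N\mid\mathcal F_u)$, which takes values in $\{0\}\cup[1-\kappa,1]$. Let $\zeta$ be the first time $u\ge\sigma$ with $N(u)=0$, or $1$ if there is none. Stop $Z$ at $\zeta$ as well. This changes nothing on $\{N=1\}$, because a nonnegative martingale cannot leave zero. Let $Z^*$ be the maximum of the stopped process, and put
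$$q=\Pr(A,N=1,Z(1)>0),$$
$$K(y)=\Pr(A,Z^*>y,N=0),\qquad B(y)=\Pr(A,Z^*>y,N=1).$$

Take $y\in(z,D)$ that is not an atom of $Z^*$. The event $E_y$ that $A$ occurs and $Z$ hits $y$ strictly before $\zeta$ equals $A\cap\{Z^*>y\}$ almost surely, and it is known at the hitting time. At that time $N(u)\ge1-\kappa$. Therefore $K(y)\le\kappa(K(y)+B(y))$, that is, $K(y)\le\theta B(y)$.

We now apply optional stopping on $E_y$, and use $Z(1)\le Z^*$ on $\{N=0\}$:
$$y\,(K(y)+B(y))=\mathbb E(Z(1);E_y)\le Dq+yK(y)+\int_y^DK .$$
Thus $yB(y)\le H(y):=Dq+\theta\int_y^DB$ for almost every $y$. Since $H'=-\theta B\ge-\theta H/y$, the function $y^\theta H(y)$ is nondecreasing. Hence $H(z)\le(D/z)^\theta Dq$.

Finally, optional stopping from $\sigma$ gives
$$z\Pr(A)=\mathbb E(Z(1);A)\le Dq+z\Pr(A,N=0)+\int_z^DK\le z\Pr(A,N=0)+H(z).$$
So $z\Pr(A,N=1)\le(D/z)^\theta Dq$, which is the claim. ∎

Call the bar *$Y$-large* or *$Y$-clean* if the path $Y_k$ meets the corresponding definition of Section 2.2 with $\eta=0$. Let $\tau$ be the first time at which the range of $Y_k$ equals $c$, so that the bar is $Y$-large exactly when $\tau\le1$. Let $\mathcal C$ be the event that it is $Y$-clean.

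**Lemma 2** *Let $A\in\mathcal F_\tau$ with $A\subset\{\tau\le1\}$. Then $\Pr(A\setminus\mathcal C)\ge\rho\Pr(A)$. If Condition 2 holds with $\kappa<1$, then $\Pr(A\setminus\mathcal C,\ N=1)\ge\rho^\alpha\Pr(A,\ N=1)$.*

**Proof.** We prove the second claim. The first has the same proof with $N\equiv1$ and $\alpha=1$.

Splitting $A$ and using symmetry, we may assume that the running maximum at $\tau$ is at least $c/2$ on $A$. Then $\mathcal C$ requires $\min Y_k>-c/4$ and $Y_k(1)\ge d/2$.

Let $\sigma\ge\tau$ be a stopping time, and let $A'\subset A$ be an event in $\mathcal F_\sigma$ on which $\sigma\le1$ and $Y_k(\sigma)\le0$. Apply Lemma 1 to $Z=d/2-(Y_k-Y_k(\sigma))$ with $D=d/2+c/4$. If $Z(1)>0$, then either $Y_k$ reaches $-c/4$ or $Y_k(1)<d/2$. In both cases $\mathcal C$ fails. Hence
$$\Pr(A'\setminus\mathcal C,\ N=1)\ge\Big(\frac{2d}{2d+c}\Big)^\alpha\Pr(A',\ N=1).\tag{3}$$

At time $\tau$ the path is at its running minimum or at its running maximum. On the part of $A$ where it is at the minimum, (3) with $\sigma=\tau$ proves the claim.

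On the other part, apply Lemma 1 to $Z=d-c-(Y_k-Y_k(\tau))$ with $D=d$. If $Z(1)>0$, there are two possibilities. If $Z$ stays in $(0,d)$, the range stays below $d$ and $\mathcal C$ fails. Otherwise $Z$ hits $d$ at some time $\sigma$. Then $Y_k(\sigma)$ equals the earlier minimum, and (3) applies. Combining the two steps gives the factor
$$\Big(\frac{d-c}{d}\cdot\frac{2d}{2d+c}\Big)^\alpha=\rho^\alpha .\qquad∎$$

### 5.2 Proof of Theorem 1

Fix $g$, and let $V_g$ be the number of clean null bars. As long as $J$ has not moved in bar $k$, we have $|X_k-Y_k|\le\eta$. So a clean null bar is $Y$-clean, and a null bar that is $Y$-large but not $Y$-clean is stray.

If $\kappa<1$, define
$$\xi_k=\begin{cases}1+\lambda\beta&\text{if bar $k$ is null and $Y$-clean,}\\ 1-\lambda&\text{if it is null and $Y$-large but not $Y$-clean,}\\ 1&\text{otherwise.}\end{cases}$$
By Lemma 2, given $\mathcal F_{k-1}$, the second case is at least $\beta$ times as likely as the first. Hence $\mathbb E(\xi_k\mid\mathcal F_{k-1})\le1$.

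If $\kappa=1$, let $A_k\in\mathcal F_\tau$ be the event that $\tau\le1$ and $J$ has not moved in the bar up to time $\tau$. Put $\xi_k=(1+\lambda\beta\mathbf 1_{\mathcal C})/(1+\lambda)$ on $A_k$, and $\xi_k=1$ elsewhere. The first claim of Lemma 2 gives $\mathbb E(\xi_k\mid\mathcal F_{k-1})\le1$. Every clean null bar satisfies $A_k$ and $\mathcal C$, and every bar satisfying $A_k$ is large. Also $1/(1+\lambda)\ge1-\lambda$.

In both cases,
$$(1+\lambda\beta)^{V_g}(1-\lambda)^{F_g}\le\prod_{k=1}^n\xi_k,\qquad\mathbb E\prod_{k=1}^n\xi_k\le1 .$$
Markov's inequality gives $\Pr(V_g>\bar V_g)\le\delta w_g$, and we sum over $g$.

Each falsely rejected period in $\mathcal R_g$ contains a clean null bar. So $\mathrm{FDP}\le\gamma$ whenever all the bounds hold, and $\mathrm{FDR}\le\gamma+\delta$. ∎

### 5.3 Sufficiency in Theorem 2, and proof of Proposition 1

Write $p=s/n=e^{-t^2/2}$ and $\ell=\log(a/t)$. Below, $C,c_1,c_2,\dots$ are positive constants that do not depend on $n$. Probability statements in this subsection are uniform over $\mathcal A(s,a)$.

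Assume (2), so that eventually $a\ge t+8\eta+\varepsilon$ and $\ell\ge\varepsilon/(2t)$. Consider a triple with $\lambda=1/2$ and
$$t+4\eta+\varepsilon/2\le c\le t+C,\qquad d\le a-4\eta,\qquad d-c\ge c_1(a-t).\tag{4}$$
For Theorem 2 we use $c=t+4\eta+\varepsilon/2$, $d=a-4\eta$ and $w_g=1$, which satisfy (4).

*Null bars.* Each $Y_k$ is a Brownian motion run for time at most one. By Lévy's theorem and reflection, the range of Brownian motion on $[0,1]$ exceeds $y$ with probability at most $8\bar\Phi(y)$. A null bar can be large only if the range of $Y_k$ is at least $c-4\eta\ge t+\varepsilon/2$. So the expected number of large null bars is at most $4se^{-\varepsilon t/2}$.

*Non-null bars.* The jump forces $h_k+l_k\ge a-2\eta\ge d+2\eta$. If also $\sup|Y_k|<c/4-2\eta$, then $\min(h_k,l_k)<c/4-\eta$ and $|x_k|\ge d/2+\eta$, so the bar is clean. The status of the bar is known at its start. Hence the expected number of non-null bars that are not clean is at most $4s\exp\{-(c/4-2\eta)^2/2\}$.

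Both expectations are $o(st^{-b})$ for every fixed $b$.

*The denominator of (1).* Let $G=\log(1+\beta/2)$ and $\chi=(a-t)/t$, so that $\ell=\log(1+\chi)$. By (4),
$$\frac{\rho}{1-\rho}=\frac{2(d-c)}{3c}\ge c_2\chi .$$
Suppose $\kappa<1$. For $\chi\le1$ we use $\beta\ge\rho^\alpha$. For $\chi\ge1$ we use $1-\rho^\alpha\le\alpha(1-\rho)$, which gives $\beta\ge c_3\chi$. Together these yield
$$G\ge c_4\min(\ell,\ell^\alpha)\ge c_5t^{-\alpha}.$$
By (2), both $s\ell$ and $s\ell^\alpha$ diverge, so $sG\to\infty$. The two expectation bounds give $F=o_P(sG)$.

If $\kappa=1$, then $G\ge c_4\ell\to\infty$ and $F=O_P(s)$. The same two conclusions follow.

It follows that $\bar V_g=o_P(s)$ whenever $\log(1/w_g)=o(sG)$. The list $\mathcal R_g$ contains all but $o_P(s)$ of the non-null bars. So it passes step 2 with probability tending to one.

With a single triple, this gives $\mathrm{FNR}\to0$ for all fixed $\gamma$ and $\delta$. A diagonal argument gives the same for some $\gamma_n=\delta_n\to0$. Validity then follows from Theorem 1.

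*Proposition 1.* Take the integer $c\in[t+4\eta+1,\,t+4\eta+2)$ and the largest $j$ with $c(1+2^j)\le a-4\eta$. Then (4) holds with $\varepsilon=2$, and $|j|\le C(1+|\log\chi|)$.

Put $s_*=\log\log(s+15)$. The hypothesis gives $sG/s_*\to\infty$. Since $0\le\sqrt{2\log n}-t\le(\log s)/t$, the index $c$ contributes $O(s_*)$ to $\log(1/w_g)$. If $\chi\le1$, then eventually $\chi\ge\ell\ge1/s$, so $j$ also contributes $O(s_*)$. If $\chi\ge1$, it contributes $O(1+\log(1+\ell))=o(s\ell)$, and here $G\ge c_6\ell$. Thus $\log(1/w_g)=o(sG)$.

The chosen list is therefore at least as long as $S-o_P(s)$. With probability at least $1-\delta$, at most a fraction $\gamma$ of it is false. This gives the bound on FNR. ∎

### 5.4 Necessity in Theorem 2: the Brownian model

Suppose that a valid and consistent sequence exists but (2) fails. Pass to a subsequence on which $s^{1-\kappa}\ell$ is bounded above, and on which either $a\le t-\varepsilon$ throughout or $a\ge t+\varepsilon$ throughout. Increasing $a$ shrinks $\mathcal A(s,a)$, so we are free to do so.

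In the *reference model* $P^\circ$ we have $v_k=1$, $U=0$, and $Y$ is a standard Brownian motion. Each bar independently receives label 1 with probability $p$, and label 0 otherwise. A bar with label 1 has a jump $+a$ at its midpoint. Let $\mu_0$ and $\mu_1$ be the laws of the candle given the label.

Let $\mathcal J$ be the set of bars with label 1, and let $\mathcal S=\{s/2\le|\mathcal J|\le2s\}$. Chebyshev's inequality for $s\ge8$, and the Poisson approximation for $s\le8$, show that $P^\circ(\mathcal S)\ge2p_1$ for some constant $p_1>0$. The model $P^\circ(\cdot\mid\mathcal S)$ belongs to $\mathcal A(s,a)$. So the rejection set $\mathcal R$ satisfies, for every fixed $\varepsilon_0>0$,
$$P^\circ\big(|\mathcal R\,\triangle\,\mathcal J|\le\varepsilon_0s\ \big|\ \mathcal S\big)\to1 .\tag{5}$$

We shall repeatedly use the following fact.

(∗) A random variable in $[0,S]$ with mean at least $qS$ is at least $qS/2$ with probability at least $q/2$.

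*The case $a\le t-\varepsilon$.* We may take $\varepsilon\le1$ and $a=t-\varepsilon$. The reflection formula (Feller, 1951) states that Brownian motion stays in $(-l,h)$ and ends at $x$ with density
$$\sum_{j\in\mathbb Z}\big\{\phi(x+2j(h+l))-\phi(x-2h+2j(h+l))\big\}.$$
Applying $\partial_h\partial_l$ gives the density of $\mu_0$. For large $x$ and $h-x,\,l\in[0,1]$, one term equals $4\phi''(x+2(h-x)+2l)$. All other nonzero terms have arguments at least $3x$ in absolute value. So for large $n$, $\mu_0$ has density at least $\phi(t-\varepsilon/2)$ on the box
$$x-a,\ \ h-x,\ \ l\ \in[0,\varepsilon/10].$$

For a Brownian motion $W$ on $[0,1]$, consider the vector
$$\Big(W(1),\ \max_{[1/2,1]}W-W(1),\ -\min_{[0,1/2]}W\Big).$$
Its law is absolutely continuous, does not depend on $n$, and charges $[0,\varepsilon/10]^3$. Choose a subset of this cube that has positive mass and on which the density is bounded. In a bar with label 1 where the range of $W$ is below $a$, the vector equals $(x-a,h-x,l)$.

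Let $A_k$ be the event that bar $k$ has label 1, the range of $W$ is below $a$, and the vector lies in the chosen subset. Given label 1, $A_k$ has probability at least some $p_0>0$. On $A_k$ the candle lies in the box and has sub-density at most $Cp$.

Let $\mathcal R'=\mathcal R$ if $|\mathcal R|\le3s$, and $\mathcal R'=\emptyset$ otherwise. The bars are independent and $\phi(t-\varepsilon/2)\ge c_1pe^{\varepsilon t/2}$. Therefore
$$P^\circ(k\in\mathcal R',\,A_k)\le C'e^{-\varepsilon t/2}P^\circ(k\in\mathcal R',\,k\notin\mathcal J).$$
Summing over $k$, the expected number of bars in $\mathcal R'$ that satisfy $A_k$ is $o(s)$. By (∗), given $\mathcal S$, at least $p_0s/4$ bars satisfy $A_k$ with probability at least $p_0/2$. This contradicts (5). Only the model $P^\circ(\cdot\mid\mathcal S)$ was used, which also proves the last statement of Theorem 2.

### 5.5 Necessity in Theorem 2: imitating jumps by bursts

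It remains to treat $a\ge t+\varepsilon$. We build one bar and then repeat it independently, with $v_k=1$ and $U=0$. Fix a large $r\le a$ such that
$$\bar q:=\frac{p}{\sqrt\pi\,\phi(r)}\le1 .$$

**Step 1: selection.** Run a Brownian motion $W$. Let $L(u)=-\min_{[0,u]}W$, and let $T$ be the first time at which $W+2L=r$.

By Pitman (1975), $W+2L$ is a three-dimensional Bessel process and $L$ is its future infimum. The infimum of such a process started at $r$ is uniform on $[0,r]$. Hence $l:=L(T)$ is uniform on $[0,r]$ and independent of $T$. Moreover, $\Pr(T\le1)\ge\Pr(\chi_3\ge r)\ge2r\phi(r)$, where $\chi_3$ is the length of a standard normal vector in $\mathbb R^3$.

Let $f(l)=2\pi^{-1/2}e^{-l^2}$ be the density of $-\min_{[0,1/2]}W$. If $T\le1$ and $l\le r/4$, make a proposal with probability $prf(l)/\Pr(T\le1)$, which is at most $\bar q$. The proposal is a Brownian path $W^*$ on $[0,1/2]$ conditioned on $\min W^*=-l$. Its sub-law is $p$ times Wiener measure restricted to $\{l\le r/4\}$. Put
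$$z=a+W^*(1/2),\qquad\omega=W^*(1/2)+l\ge0 .$$
Give the bar label 1 if a proposal is made, $\max W^*\le z$ and $\max_{[0,T]}W\le z$. Otherwise give it label 0, run $W$ on to time one, and stop.

**Step 2: the burst.** With label 1, the price stands at $r-2l<z$. Run a fresh Brownian motion and track the depth $Z=z-X$. The depth starts at $Z_0=z-r+2l$, and $X=-l$ corresponds to the depth $D=z+l$. The step ends in one of three ways.

- If $Z$ hits $0$ first, the price is at $z$ and the bar is null.
- If $Z$ first hits a random level $\Gamma$, specified below, the price jumps to $z$.
- If $Z$ hits $D$ without a jump, the burst *fails*, and the price stays at $-l$.

**Step 3: completion.** Unless the burst failed, run a fresh Brownian motion from $z$ for time $1/2$.

Each step is fitted into one third of the bar by a deterministic change of clock. This is possible for Step 2 because its duration is almost surely finite. Apart from the possible jump, the path is then a continuous local martingale.

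If the burst does not fail, the candle equals that of a reference bar with label 1 whose two halves are driven by $W^*$ and by the motion of Step 3. We call it the *completed candle*. It does not depend on Step 2. Let $Q'$ be the law of the label and the completed candle, where for label 0 the completed candle is the actual one. It has two properties.

**(a)** With label 0, the path has sub-law $(1-\psi)$ times Wiener measure, where $0\le\psi\le\bar q$ and $\mathbb E\psi\le p$.

**(b)** With label 1, the completed candle has sub-law at most $p\mu_1$, and the total mass is at least $p(1-4e^{-r^2/16})$.

Only the mass in (b) needs checking. The restriction $l\le r/4$ loses at most $pe^{-r^2/16}$, and the requirement $\max W^*\le z$ loses at most $pe^{-a^2}$.

For the last requirement, suppose that $W(u)>z$ at some $u\le T$. Since $z\ge r-l\ge3r/4$ and $W+2L\le r$, we have $L(u)<l$. So $W$ hits $3r/4$ and later hits $0$, both before time one. This has probability $2\bar\Phi(3r/2)$. The mass lost is therefore at most $\bar qe^{-9r^2/8}=\sqrt2\,pe^{-5r^2/8}$, and (b) follows.

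Finally, put $x_0=Z_0/D$, so that
$$1-x_0=\frac{r-l}{a+\omega}.\tag{6}$$

*The case $\kappa<1$.* Let $\Gamma$ be independent of the burst, with $\Pr(\Gamma>y)=(Z_0/y)^\theta$ for $y\ge Z_0$, and $\Gamma=\infty$ if $\kappa=0$. The level $\Gamma$ is not revealed until it is hit.

Suppose that the greatest depth so far is $y$ and no jump has occurred. The depth then reaches $y'>y$ before $0$ with probability at most $y/y'$. So the conditional probability of a jump is at most
$$\int_y^\infty\frac{y}{y'}\,\theta y^\theta(y')^{-\theta-1}\,dy'=\frac{\theta}{1+\theta}=\kappa .$$
Before Step 2 this probability is an average of such values and zero. After Step 2 it is $0$ or $1$. Thus the model, which we call $Q$, lies in $\mathcal M(\kappa)$.

The same integral, taken from $Z_0$ to $D$, shows that a jump occurs with probability $\kappa(1-x_0^\alpha)$. The burst fails with probability $x_0\cdot x_0^\theta=x_0^\alpha$. Hence, given that it does not fail, the bar is null with probability exactly $1-\kappa$, whatever its completed candle.

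Since $s\ell^\alpha$ is bounded and $\ell\ge\varepsilon/(2t)$, we have $s\le Ct^\alpha$. Choose $r^2=t^2-2\log(st)$. Then $\bar q=\sqrt2/(st)$ and $\log(t/r)=o(1/t)$.

By (a) and (b), the squared Hellinger distance between $Q'$ and $P^\circ$ for one bar is at most
$$\frac{\mathbb E(\psi-p)^2}{1-p}+4pe^{-r^2/16}\le\frac{p(p+\bar q)}{1-p}+4pe^{-r^2/16}=o(1/n).$$
So the two laws of the $n$ labels and candles merge in total variation. Let $\mathcal G$ be the event that $\mathcal S$ holds and $|\mathcal R\triangle\mathcal J|\le(1-\kappa)s/8$. By (5), $Q'(\mathcal G)\ge p_1$ for large $n$.

Given all variables outside Step 2, the probability that no burst fails is $e^{-\Lambda}$, where
$$\Lambda=\sum_{k\in\mathcal J}-\log(1-x_{0,k}^\alpha).$$
Considering $x\le1/2$ and $x>1/2$ separately shows that $-\log(1-x^\alpha)\le C\{-\log(1-x)\}^\alpha$ on $(0,1)$. By (6),
$$-\log(1-x_0)\le\ell+\log(t/r)+\frac{\omega+2l}{r}.$$
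With label 1, the sub-law of $(\omega,l)$ is at most $p$ times a fixed law with all moments finite. Therefore
$$\mathbb E\Lambda\le Cs(\ell+1/t)^\alpha\le C's\ell^\alpha\le C'' .$$

By Markov's inequality, $\Lambda\le2C''/p_1$ with probability at least $1-p_1/2$. So under $Q$, with probability at least $(p_1/2)e^{-2C''/p_1}$, no burst fails and $\mathcal G$ holds.

Given this, each bar in $\mathcal J$ is null with probability $1-\kappa$. By (∗), at least $(1-\kappa)s/4$ of them are null with conditional probability at least $(1-\kappa)/2$. In that case $V\ge(1-\kappa)s/8$ and $R\le3s$. The FDR under $Q$ thus stays bounded away from zero, which contradicts validity.

*The case $\kappa=1$.* Now $a/t$ is bounded, so we may take $a=Kt$ with a constant $K\ge2$. Choose $r=t-1$, which gives $\bar q\to0$. Let the price jump to $z$ whenever the depth reaches $D$. Then no burst fails, and a bar with label 1 is null with probability $1-x_0$.

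For $p\le1/2$, properties (a) and (b) show that $2P^\circ-Q'$ is a probability law for the label and candle of one bar. Generate each bar as follows. With probability $1/2$, use the construction above. Otherwise draw a label and a candle from $2P^\circ-Q'$, and trace the candle by jumps to $h$, $-l$ and $x$.

This model lies in $\mathcal M(1)$, and its labels and candles have exactly the law $P^\circ$. By (b) and (6), a bar with label 1 is null with probability at least a constant $c_0=c_0(K)>0$.

Given $\mathcal S$, (∗) shows that at least $c_0s/4$ bars of $\mathcal J$ are null with probability at least $c_0/2$. By (5) with $\varepsilon_0=c_0/8$, we get $\mathrm{FDP}\ge c_0/24$ with probability bounded away from zero. This again contradicts validity, and completes the proof of Theorem 2. ∎

## Bibliography

Abraham, K., I. Castillo, and É. Roquain (2024): "Sharp multiple testing boundary for sparse sequences," *The Annals of Statistics*, 52.

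Aït-Sahalia, Y. and J. Jacod (2009): "Testing for jumps in a discretely observed process," *The Annals of Statistics*, 37, 184–222.

Arias-Castro, E. and S. Chen (2017): "Distribution-free multiple testing," *Electronic Journal of Statistics*, 11, 1983–2001.

Bajgrowicz, P., O. Scaillet, and A. Treccani (2016): "Jumps in high-frequency data: Spurious detections, dynamics, and news," *Management Science*, 62, 2198–2217.

Barber, R. F. and E. J. Candès (2015): "Controlling the false discovery rate via knockoffs," *The Annals of Statistics*, 43, 2055–2085.

Barndorff-Nielsen, O. E. and N. Shephard (2006): "Econometrics of testing for jumps in financial economics using bipower variation," *Journal of Financial Econometrics*, 4, 1–30.

Benjamini, Y. and Y. Hochberg (1995): "Controlling the false discovery rate: A practical and powerful approach to multiple testing," *Journal of the Royal Statistical Society, Series B*, 57, 289–300.

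Brown, H., D. Hobson, and L. C. G. Rogers (2001): "Robust hedging of barrier options," *Mathematical Finance*, 11, 285–314.

Christensen, K., R. C. A. Oomen, and M. Podolskij (2014): "Fact or friction: Jumps at ultra high frequency," *Journal of Financial Economics*, 114, 576–599.

Duembgen, M. and L. C. G. Rogers (2014): "The joint law of the extrema, final value and signature of a stopped random walk," arXiv:1403.0220.

Feller, W. (1951): "The asymptotic distribution of the range of sums of independent random variables," *The Annals of Mathematical Statistics*, 22, 427–432.

Fischer, L. and A. Ramdas (2024): "Admissible online closed testing must employ e-values," arXiv:2407.15733.

Katsevich, E. and A. Ramdas (2020): "Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings," *The Annals of Statistics*, 48, 3465–3487.

Klößner, S. (2011): "Grasping economic jumps by sparse sampling using intradaily highs and lows," Working paper, Saarland University.

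Lee, S. S. and P. A. Mykland (2008): "Jumps in financial markets: A new nonparametric test and jump dynamics," *Review of Financial Studies*, 21, 2535–2563.

Li, Y., I. Nolte, S. Nolte, and S. Yu (2025): "Realized candlestick wicks," *Journal of Econometrics*.

Ma, H. and L. Feng (2026): "Adaptive test for jump," arXiv:2605.20828.

Monroe, I. (1978): "Processes that can be embedded in Brownian motion," *The Annals of Probability*, 6, 42–56.

Pitman, J. W. (1975): "One-dimensional Brownian motion and the three-dimensional Bessel process," *Advances in Applied Probability*, 7, 511–526.

Rogers, L. C. G. (1993): "The joint law of the maximum and terminal value of a martingale," *Probability Theory and Related Fields*, 95, 451–466.

Yen, Y.-M. (2013): "Testing jumps via false discovery rate control," *PLoS ONE*, 8, e58365. Also Chapter 3 of that author's doctoral thesis.
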